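# ONE SHORT PROOF FOR DENOISING WITH SP, CoSaMP AND IHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Giryes and Elad showed that Subspace Pursuit (SP), Compressive Sampling Matching Pursuit (CoSaMP) and Iterative Hard Thresholding (IHT) remove Gaussian noise almost as well as an oracle that knows the support. Their proof rests on three separate convergence analyses. We replace these by one short induction, which uses the restricted isometry property once and otherwise needs only the normal equations, the triangle inequality and Pythagoras' theorem. The guarantee is obtained in full, under weaker conditions on the dictionary, with no increase in the constants or in the number of iterations.

## 1. INTRODUCTION

Consider the task of estimating a signal $\mathbf{Dx}$ from

$$\mathbf y=\mathbf{Dx}+\mathbf e. \tag{1.1}$$

The dictionary $\mathbf D\in\mathbb R^{m\times n}$, $n\ge2$, has columns of unit norm, and $\mathbf e\sim N(0,\sigma^2\mathbf I)$ with $\sigma>0$. The representation $\mathbf x\in\mathbb R^n$ is fixed and arbitrary, and $T$ indexes its $K$ largest entries in magnitude.

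The main result of Giryes and Elad [1, Theorem 3.1] says that SP [2], CoSaMP [3] and IHT [4] achieve the error of an oracle that knows $T$, up to a constant and a logarithmic factor. The proof in [1] takes a few lines because it imports a bound on the representation error from [5]. The work lies in that bound, which is derived there for each algorithm in turn.

Here we prove the theorem from the definitions. The idea is that the support merged by SP or CoSaMP already contains the support that an IHT step would choose. The easy analysis of IHT therefore shows that this set misses little of the target. We also measure all the errors of an iteration against the largest one, which removes the need to analyze the least-squares steps separately.

Section 2 recalls the algorithms and the earlier proofs. Section 3 contains the proof. Section 4 is a supplement on halting by the residual, and Section 5 concludes.

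## 2. BACKGROUND

We write $\|\cdot\|$ for the $\ell_2$ norm and its operator norm. The matrix $\mathbf D_S$ consists of the columns indexed by $S$. The vectors $\mathbf v_S$ and $\mathbf D_S^\dagger\mathbf y$ are padded with zeros outside $S$. The set $\operatorname{supp}(\mathbf v,k)$ indexes $k$ largest entries of $\mathbf v$ in magnitude, with ties broken arbitrarily, and $[\mathbf v]_K=\mathbf v_{\operatorname{supp}(\mathbf v,K)}$.

The Restricted Isometry Property (RIP) constant $\delta_k$ is the least number such that

$$(1-\delta_k)\|\mathbf v\|^2\le\|\mathbf{Dv}\|^2\le(1+\delta_k)\|\mathbf v\|^2$$

for all $k$-sparse $\mathbf v$. Equivalently, $\|\mathbf I-\mathbf D_W^*\mathbf D_W\|\le\delta_k$ whenever $|W|\le k$.

All three methods start from $\hat{\mathbf x}^0=0$ and $T^0=\emptyset$. In terms of the gradient step

$$F(\mathbf v)=\mathbf v+\mathbf D^*(\mathbf y-\mathbf{Dv}),$$

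IHT sets $\hat{\mathbf x}^\ell=[F(\hat{\mathbf x}^{\ell-1})]_K$, and $T^\ell$ denotes the $K$ indices kept. The other two methods are as follows.

> **Algorithm 1** Iteration $\ell$ of SP ($\alpha=1$) and CoSaMP ($\alpha=2$)
>
> 1. Select: $T_\Delta=\operatorname{supp}(\mathbf D^*(\mathbf y-\mathbf D\hat{\mathbf x}^{\ell-1}),\alpha K)$.
> 2. Merge and fit: $S=T^{\ell-1}\cup T_\Delta$ and $\mathbf x_p=\mathbf D_S^\dagger\mathbf y$.
> 3. Prune: $T^\ell=\operatorname{supp}(\mathbf x_p,K)\subseteq S$.
> 4. Update: $\hat{\mathbf x}^\ell=[\mathbf x_p]_K$ for CoSaMP, and $\hat{\mathbf x}^\ell=\mathbf D_{T^\ell}^\dagger\mathbf y$ for SP.

We need two elementary facts. Since $[\mathbf v]_K$ is a nearest $K$-sparse vector to $\mathbf v$, every $K$-sparse $\mathbf z$ satisfies

$$\|[\mathbf v]_K-\mathbf z\|\le\|[\mathbf v]_K-\mathbf v\|+\|\mathbf v-\mathbf z\|\le2\|\mathbf v-\mathbf z\|. \tag{2.1}$$

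Also, for a least-squares solution $\mathbf v$ on a set $J$, the normal equations say that $\mathbf D^*(\mathbf y-\mathbf{Dv})$ vanishes on $J$. That is,

$$\mathbf v=\mathbf D_J^\dagger\mathbf y\quad\Longrightarrow\quad\mathbf v=F(\mathbf v)_J. \tag{2.2}$$

For IHT alone, a very short analysis is due to Foucart [6], and our argument reduces to his in that case. The difficulty lies with SP and CoSaMP. The simplest treatments we know are those of Foucart [6], Foucart and Rauhut [7, Chapter 6], and Song, Xia and Liu [8]. The last covers both algorithms. It uses an identification lemma for SP, a different one for CoSaMP, and a lemma on least squares and pruning, and then chains these estimates separately for each algorithm. These works, like [9], allow larger RIP constants than we do. Their bounds involve the full size of the noise, so they do not yield denoising as stated. Jain, Tewari and Dhillon [10] extend techniques for one-stage thresholding to a family of two-stage methods, with a theorem stated for noiseless data and nonzero entries $\pm1$.

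Several of our ingredients are known. A thresholded gradient step is supported on the old support together with the $K$ largest gradient entries outside it. This appears in [10, Proposition 3] and in Kyrillidis and Cevher [11, Section 4.1], who use it to choose step sizes. Inequality (2.1) is the pruning bound of [3], and Foucart [12] uses the normal equations in the manner of (2.2). Measuring the noise by its correlation with few columns is taken from [5], and the Gaussian estimate from Candès and Tao [13]. Our contribution is the argument below, which dispenses with the identification and least-squares lemmas and treats the three methods together.

## 3. DENOISING GUARANTEES

Set $(q,\gamma)=(3,3)$ for SP, $(4,3)$ for CoSaMP and $(3,2)$ for IHT. We assume that

$$\gamma\,\delta_{qK}\le\tfrac12. \tag{3.1}$$

This reads $\delta_{3K}\le1/6$, $\delta_{4K}\le1/6$ and $\delta_{3K}\le1/4$, respectively. It is implied by the conditions $\delta_{3K}\le0.139$, $\delta_{4K}\le0.1$ and $\delta_{3K}\le1/\sqrt{32}$ of [1]. We first bound the representation error for an arbitrary $\mathbf y$.

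**Theorem 3.1** *Assume (3.1). Let $\mathbf z=\mathbf x_T$ and $\varepsilon=\max_{|W|\le qK}\|\mathbf D_W^*(\mathbf y-\mathbf{Dz})\|$. Then, for every $\ell\ge0$,*

$$\|\hat{\mathbf x}^\ell-\mathbf z\|\le2^{-\ell}\|\mathbf z\|+2\gamma\varepsilon. \tag{3.2}$$

*Proof:* The case $\ell=0$ is clear. Let $\ell\ge1$ and assume the claim for $\mathbf u=\hat{\mathbf x}^{\ell-1}$. For IHT, put $S=T^{\ell-1}\cup T^\ell$ and $\mathbf x_p=\hat{\mathbf x}^\ell$. In all three methods $\mathbf u$, $\mathbf x_p$ and $\hat{\mathbf x}^\ell$ are supported in $S$, and $W=S\cup T$ has at most $qK$ elements. Define

$$M=\max\{\|\mathbf u-\mathbf z\|,\ \|\mathbf x_p-\mathbf z\|,\ \|\hat{\mathbf x}^\ell-\mathbf z\|\},\qquad \eta=\delta_{qK}M+\varepsilon.$$

Since $F(\mathbf v)-\mathbf z=(\mathbf I-\mathbf D^*\mathbf D)(\mathbf v-\mathbf z)+\mathbf D^*(\mathbf y-\mathbf{Dz})$, the RIP on $W$ gives

$$\|F(\mathbf v)_W-\mathbf z\|\le\eta\qquad\text{for }\mathbf v\in\{\mathbf u,\mathbf x_p,\hat{\mathbf x}^\ell\}. \tag{3.3}$$

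*Step 1: $S$ contains $K$ largest entries of $F(\mathbf u)$.* For IHT this holds by definition. Otherwise let $\mathbf g=\mathbf D^*(\mathbf y-\mathbf{Du})$, which equals $F(\mathbf u)$ outside $T^{\ell-1}$. If $i\notin S$ and $g_i\ne0$, then $|g_j|\ge|g_i|>0$ for all $j\in T_\Delta$. At least $K$ of these $j$ lie outside $T^{\ell-1}$: for CoSaMP because $|T_\Delta|=2K$, and for SP because $\mathbf g$ vanishes on $T^{\ell-1}$. So each nonzero entry of $F(\mathbf u)$ outside $S$ is matched or exceeded in magnitude by $K$ entries inside $S$, as required.

*Step 2: $\mathbf x_p$ and $\hat{\mathbf x}^\ell$ lie within $\gamma\eta$ of $\mathbf z$.* Keeping the $K$ entries from Step 1 gives a vector $\mathbf w=[F(\mathbf u)_W]_K$ supported in $S$. By (2.1) and (3.3), $\|\mathbf w-\mathbf z\|\le2\eta$. This settles IHT, where $\mathbf w=\hat{\mathbf x}^\ell$.

For the other two methods, split the error into its parts outside and inside $S$. Outside,

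$$\|\mathbf z-\mathbf z_S\|\le\|\mathbf z-\mathbf w\|\le2\eta.$$

Inside, (2.2) and (3.3) give $\|\mathbf x_p-\mathbf z_S\|\le\eta$. As $\mathbf z_S$ is $K$-sparse, (2.1) then gives

$$\|[\mathbf x_p]_K-\mathbf z_S\|\le2\eta.$$

By Pythagoras' theorem, both $\mathbf x_p$ and $[\mathbf x_p]_K$ lie within $\sqrt8\,\eta$ of $\mathbf z$. This settles CoSaMP. The SP iterate agrees with $F(\hat{\mathbf x}^\ell)$ on $T^\ell$, by (2.2), and with $[\mathbf x_p]_K$ elsewhere, since both vanish there. Hence $\|\hat{\mathbf x}^\ell-\mathbf z\|^2\le\eta^2+8\eta^2=(3\eta)^2$.

*Step 3: closing the induction.* By (3.1), $\gamma\eta\le M/2+\gamma\varepsilon$. So by Step 2, either $M=\|\mathbf u-\mathbf z\|$, or $M\le M/2+\gamma\varepsilon$ and thus $M\le2\gamma\varepsilon$. In both cases $M\le2^{1-\ell}\|\mathbf z\|+2\gamma\varepsilon$. Substituting this into $\|\hat{\mathbf x}^\ell-\mathbf z\|\le M/2+\gamma\varepsilon$ gives (3.2). □

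We now pass to Gaussian noise and to the signal domain. For $a\ge0$, write

$$\mathbf r=\mathbf D(\mathbf x-\mathbf x_T),\qquad t=\sqrt{2(1+a)\log n},\qquad B=\sqrt K\,t\sigma+\sqrt2\,\|\mathbf r\|.$$

The next statement is the main theorem of [1], with its constant and number of iterations made explicit.

**Theorem 3.2** *Assume (3.1), and let $C=4\gamma+1$. With probability greater than $1-(\sqrt{\pi(1+a)\log n}\cdot n^a)^{-1}$, all iterates $\hat{\mathbf x}=\hat{\mathbf x}^\ell$ with $2^{-\ell}\|\mathbf x_T\|\le B$ satisfy*

$$\begin{aligned}\|\mathbf D(\mathbf x-\hat{\mathbf x})\|\le{}&\|\mathbf D(\mathbf x-\mathbf x_T)\|\\&+\sqrt{2(1+\delta_{2K})}\;C\left(\sqrt{(1+a)\log n}\,\sqrt K\sigma+\|\mathbf D(\mathbf x-\mathbf x_T)\|\right).\end{aligned} \tag{3.4}$$

*Proof:* Let $\varphi$ be the standard normal density and $Q(t)=\int_t^\infty\varphi$. Then

$$Q(t)<\int_t^\infty(1+\tau^{-2})\varphi(\tau)\,d\tau=\frac{\varphi(t)}t. \tag{3.5}$$

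Each entry of $\mathbf D^*\mathbf e$ is $N(0,\sigma^2)$. Therefore the event $\|\mathbf D^*\mathbf e\|_\infty\le t\sigma$ fails with probability at most

$$2nQ(t)<2n\varphi(t)/t=\left(\sqrt{\pi(1+a)\log n}\cdot n^a\right)^{-1}.$$

On this event, since $\mathbf y-\mathbf{Dx}_T=\mathbf e+\mathbf r$ and $q\le4$,

$$\varepsilon\le\sqrt{qK}\,t\sigma+\sqrt{1+\delta_{qK}}\,\|\mathbf r\|\le2B.$$

Theorem 3.1 gives $\|\hat{\mathbf x}-\mathbf x_T\|\le B+4\gamma B=CB$. This difference is $2K$-sparse, so

$$\|\mathbf D(\mathbf x-\hat{\mathbf x})\|\le\|\mathbf r\|+\sqrt{1+\delta_{2K}}\,CB,$$

which is (3.4). □

Our constants are $13$ for SP, $13$ for CoSaMP and $9$ for IHT. Those of [5] lie in $[14,21.41]$ for SP, lie in $[29,34.1]$ for CoSaMP, and equal $9$ for IHT.

The analysis in [5], on which [1] relies, runs for $\lceil\log_2(\|\mathbf x\|/\varepsilon_0)\rceil$ iterations, where $\varepsilon_0=\max_{|J|=K}\|\mathbf D_J^*\mathbf e\|$. On the event above $\varepsilon_0\le B$, so Theorem 3.2 covers this choice. The same holds if $\mathbf x$ and $\mathbf e$ are replaced in the count by $\mathbf x_T$ and $\mathbf e+\mathbf r$.

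## 4. HALTING BY THE RESIDUAL

The text of [1] also proposes halting once the residual falls below the noise level. With that level taken to be $\|\mathbf e\|$, halting early in this way preserves the guarantee, for a reason that does not depend on the algorithm.

**Proposition 4.1** *Assume (3.1). With the probability stated in Theorem 3.2, the bound (3.4) holds both for the iterates named there and for every $K$-sparse $\hat{\mathbf x}$ with $\|\mathbf y-\mathbf D\hat{\mathbf x}\|\le\|\mathbf e\|$.*

*Proof:* Add to the previous event the requirement $-\langle\mathbf e,\mathbf r\rangle\le2t\sigma\|\mathbf r\|$. It fails with probability at most

$$Q(2t)=2\int_t^\infty\exp(-3\tau^2/2)\,\varphi(\tau)\,d\tau<2\int_t^\infty\tau^{-2}\varphi(\tau)\,d\tau.$$

By (3.5), the total failure probability is still less than $2n\varphi(t)/t$.

Let $\mathbf h=\mathbf D(\mathbf x-\hat{\mathbf x})=\mathbf D(\mathbf x_T-\hat{\mathbf x})+\mathbf r$. If $\|\mathbf h\|\le2\|\mathbf r\|$, then (3.4) is immediate. Otherwise, since $\delta_{2K}\le1/4$,

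$$\|\mathbf x_T-\hat{\mathbf x}\|\le\frac{\|\mathbf h\|+\|\mathbf r\|}{\sqrt{1-\delta_{2K}}}\le\sqrt3\,\|\mathbf h\|.$$

Expanding $\|\mathbf h+\mathbf e\|^2\le\|\mathbf e\|^2$ now gives

$$\|\mathbf h\|^2\le-2\langle\mathbf e,\mathbf h\rangle\le2t\sigma\left(\sqrt{2K}\,\|\mathbf x_T-\hat{\mathbf x}\|+2\|\mathbf r\|\right)\le2t\sigma\left(\sqrt{6K}+1\right)\|\mathbf h\|.$$

Thus $\|\mathbf h\|\le7B$, which implies (3.4). □

The threshold $\|\mathbf e\|$ cannot be replaced by $\sqrt m\,\sigma$. Take $\mathbf D=\mathbf I$, $K=1$, and a $1$-sparse $\mathbf x$ of norm $n^{1/4}\sigma$. Then $(\|\mathbf y\|^2-n\sigma^2)/(\sqrt n\,\sigma^2)$ tends in distribution to $N(1,2)$. With probability bounded away from zero, that rule therefore accepts $\hat{\mathbf x}^0=0$, whose error $n^{1/4}\sigma$ violates (3.4) for large $n$.

## 5. CONCLUSION

The near-oracle guarantees for SP, CoSaMP and IHT follow from one computation. A gradient step has error at most $\eta$ on the relevant coordinates, and thresholding it gives at most $2\eta$. Fitting and pruning on a set that contains the thresholded support gives at most $\sqrt8\,\eta$, and fitting once more gives at most $3\eta$. These crude bounds do not reach the best known RIP thresholds, but they cover the whole range of [1].
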